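# On Information Rates of Unclocked Bipolar Signals over a Filtered Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A bipolar signal sent through an ideal low-pass filter in white Gaussian noise carries information in the times of its sign transitions. The schemes of Peleg, Michaeli and Shamai tie these times to a Nyquist-rate clock. We determine what is lost without the clock. Let the run lengths be independent and identically distributed, with a bounded density, a finite seventh moment and squared coefficient of variation $F$. With $\lambda$ transitions per Nyquist interval and SNR $\rho$, the information rate per interval is

$$\tfrac12\min(\lambda,1)\log\rho+F\log\max\{|\lambda-1|,\,1/\log\rho\}+O(1),$$

uniformly for $\rho\ge e^3$ and $\lambda$ in a compact subset of $(0,\infty)$. Thus the random telegraph signal loses $\log\log\rho$ nats at the Nyquist rate, and just above that rate its power factor is of order $(\lambda-1)^2$. For any stationary Nyquist-rate source satisfying a local regularity condition, the power factor is of order $\exp(-\sum_sV(s)/s^2)$, where $V(s)$ is the variance of the number of transitions in $s$ intervals.

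## I. Introduction and Problem Definition

This paper concerns the Additive White Gaussian Noise (AWGN) channel with an ideal low-pass filter, driven by a transmitter that emits only the levels $\pm\sqrt P$. Ozarow, Wyner and Ziv (OWZ) [1] showed that this restriction costs at most a constant factor in power. Their signals switch arbitrarily fast. Peleg, Michaeli and Shamai [2] obtained a better factor with a Sign Transition Rate (STR) equal to the Nyquist rate.

The schemes of [2] are clocked. In scheme B, the $n$th transition occurs at time $(n+a_n)T$, where $T$ is the Nyquist interval and the $a_n$ are independent and uniform on $[-\frac12,\frac12]$. Suppose that we keep the law of the run lengths but draw the runs independently. The STR is unchanged and the timing entropy increases, but the transitions now drift away from the clock. Does the drift matter? The same question arises for the Random Telegraph Signal (RTS), whose transitions form a Poisson process and whose analysis is proposed as future work in [2].

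We show that the drift causes an unbounded loss. We find its size, the amount of extra STR that repairs it, and the condition on long-term timing that avoids it.

Let the filter have bandwidth $B=1/(2T)$, let the two-sided noise density be $N_0/2$, and put $\rho=P/(N_0B)$. We normalize $T=P=1$ and use natural logarithms. The input $x(t)$ equals $\pm1$ on $(0,N)$ and zero elsewhere. The Nyquist samples of the filtered output are a sufficient statistic:

$$y_n=z_n+\rho^{-1/2}w_n,\qquad z_n=\int_0^Nx(t)\operatorname{sinc}(t-n)\,dt,\qquad n\in\mathbb Z.\tag{1}$$

Here $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, and the $w_n$ are independent standard Gaussians.

A *source* is a stationary simple point process $\{t_j\}$ of unit intensity. Denote by $M(s)$ its number of points in $(0,s]$ and by $V(s)$ the variance of $M(s)$. At STR $\lambda$, the signal starts with an independent equiprobable sign and switches at the times $t_j/\lambda$.

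The source is *regular*, with constant $b$, if $V(1)\le b$ and the following two conditions hold.

- **(R1)** For large $s$, the points in $(0,s)$ have a density $f_s$ with $E\log^+f_s\le bs$. The density is taken with respect to Lebesgue measure on the union over $k$ of the simplices $\{0<t_1<\dots<t_k<s\}$.
- **(R2)** $E\sum_{0<t_i\le1}\sum_{t_j>t_i}\log^+\frac1{t_j-t_i}\le b$.

These conditions exclude degenerate timing and extreme clustering. The source is *diffusive*, with Fano factor $F\ge0$, if for some $\nu\in[0,1)$

$$V(s)=Fs+O(s^\nu),\qquad E\,(M(s)-s)^6=O(s^3)\qquad(s\to\infty).\tag{2}$$

The appendix verifies both properties for stationary renewal sources whose runs have a bounded density and a finite seventh moment. For them, $F$ is the variance of a unit-mean run. The RTS has $F=1$ and the unclocked version of scheme B has $F=1/6$. Scheme B itself, randomly delayed, is regular and diffusive with $F=0$.

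We denote by $R(\lambda,\rho)$ any limit point of $I(x;\mathbf y)/N$ as $N\to\infty$. The *power factor* $\gamma$ is any limit point of $e^{2R}/\rho$ as $\rho\to\infty$. Our bounds hold for every choice of these limit points. Throughout, $\Lambda>1$ is fixed, $1/\Lambda\le\lambda\le\Lambda$, and

$$K=\log\rho\ge3,\qquad\delta=\max\{|\lambda-1|,\,1/K\}.\tag{3}$$

## II. Known Performance Bounds

OWZ [1] achieved $\gamma\ge2e/\pi^3=0.1753$. The numerically evaluated bounds of [2] are $0.1656$ for scheme B and $0.2586$ for scheme B1. Mahvari, Kramer and Shamai [3] wrote the Jacobian of the map from transition times to samples as a Cauchy determinant and optimized the timing density. They computed $0.4039$ and suggested the limit $4/\pi^2$. These arguments use an invertible map with as many continuous parameters as samples.

Shamai and Bar-David [4] bounded the rate from above by that of a Gaussian input with the same spectrum. They obtained $\gamma\le0.9337$ for all bipolar inputs; the bound quoted in [3] is $0.9259$. For the RTS the spectral bound is largest near $\lambda=0.67$, where it equals $0.6271$ [2]. It has pre-log $\frac12$ at every $\lambda$, whereas a count of degrees of freedom in the spirit of [5] suggests $\frac12\min(\lambda,1)$. Neither argument detects a loss at $\lambda=1$. Independent runs were studied for a receiver with one-bit quantization in [6]. We know of no earlier determination of the rate of the RTS on channel (1) to within a constant.

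Our analysis uses the logarithmic energy of a point process. This energy is known to be infinite for the Poisson process [7], and its relation to number variance is studied in [8] and, in the plane, in [9]. A related effect is the very small least singular value of square random Vandermonde matrices [10]. Those works concern point configurations and matrices. Here the output depends nonlinearly on the transition times, over a range far larger than the noise, and in general it does not determine them.

## III. New Bounds on the Information Rates

The main results are Propositions 1–3 at the end of this section. We first reduce the mutual information to an optimization involving only the numbers of transitions in the Nyquist intervals. We then estimate the optimum.

The letter $c$ denotes absolute constants. The letter $C$ denotes constants depending only on $b$, on $\Lambda$ and, where (2) is assumed, on the constants in (2). Terms $o(N)$ refer to $N\to\infty$ with everything else fixed.

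Call $(n-1,n)$ *cell* $n$, for $1\le n\le N$. Let $m_n$ be its number of transitions, and put

$$M=\sum_nm_n,\qquad\Gamma=\sum_n(1+m_n)^2.$$

Then $E\Gamma\le CN$. By stationarity, almost surely no transition is an integer.

A *selection* keeps $k_n\in\{0,\dots,m_n\}$ transitions of cell $n$ and a set of samples $A\subset\{1,\dots,N\}$, subject to $\sum_nk_n=|A|$. Denote this common size by $k$ and the indicator of $A$ by $\alpha_n$. The *imbalance* of the selection is

$$D_n=\sum_{i\le n}(k_i-\alpha_i),$$

which is zero for $n\le0$ and $n\ge N$. The *energy* of a finitely supported sequence is

$$\mathcal E(D)=\frac12\sum_{s\ge1}\frac1{s^2}\sum_{n\in\mathbb Z}(D_{n+s}-D_n)^2.\tag{4}$$

Its square root is a seminorm, and $\mathcal E(D)\le4\sum_nD_n^2$. The quantity that governs the information rate is

$$\Phi=\max_{\text{selections}}\Big\{\frac k2\log\rho-\mathcal E(D)\Big\}.\tag{5}$$

It depends on the input only through $\mathbf m=(m_1,\dots,m_N)$.

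The energy enters through the Jacobian. The derivative of $z_n$ with respect to a transition time $t$ is $\pm2\operatorname{sinc}(t-n)$, with a sign independent of $n$. For a set $S$ of non-integers and an equally large set $A$ of integers, put $\Delta(S,A)=|\det[\operatorname{sinc}(t-a)]_{t\in S,a\in A}|$. As in [3], Cauchy's formula gives

$$\Delta(S,A)=\prod_{t}\frac{|\sin\pi t|}{\pi}\cdot\frac{\prod_{t<t'}(t'-t)\prod_{a<a'}(a'-a)}{\prod_{t,a}|t-a|}>0.\tag{6}$$

**Lemma 1.** *Fix a selection, and let $S$ be any set with $k_n$ points in cell $n$ for each $n$. Then*

$$-c\Gamma-\Omega(S)\le\log\Delta(S,A)+\mathcal E(D)\le c\Gamma,$$

*where $\Omega(S)=\sum_{t<t'}\log^+\frac1{t'-t}+\sum_t\log\frac1{|\sin\pi t|}$, the sums running over $S$.*

The proof is in the appendix.

We turn to the converse, which counts the noise-sized cubes that the noiseless output can reach. Bounding such a count by volumes of projections is an idea of Vitushkin; see [11]. The feature we exploit is that, by (6), no minor of the Jacobian vanishes.

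**Lemma 2.** $I(x;\mathbf y)\le E\Phi+cE\Gamma+o(N)$.

*Proof.* The samples are independent given $x$, so we may bound separately the information in $y_1,\dots,y_N$ and in the remaining samples.

The operator taking $x\in L^2(0,N)$ to the remaining $z_n$ has singular values $g_i$ with

$$\sum_ig_i^2=\sum_{n\notin[1,N]}\int_0^N\operatorname{sinc}^2(t-n)\,dt=O(\log N).$$

Let $p_i$ be the input energies in the singular directions, so that $\sum p_i\le N$. Since $\log(1+u)\le\sqrt u$, those samples carry at most

$$\tfrac12\sum_i\log(1+\rho g_i^2p_i)=O\big(\sqrt{\rho N\log N}\big)=o(N).$$

Now fix $\mathbf m$ and write $\mathbf z=(z_1,\dots,z_N)$. Let $\mathcal X$ consist of all bipolar signals on $(0,N)$ with *at most* $m_n$ transitions in cell $n$, and with any transitions at integers. It is compact in $L^1$, being a continuous image of finitely many products of closed simplices. Put $\varepsilon=\rho^{-1/2}$. Tile $\mathbb R^N$ by the closed cubes of the grid $\boldsymbol\theta+\varepsilon\mathbb Z^N$, with $\boldsymbol\theta$ uniform on $[0,\varepsilon)^N$.

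Call a signal with $k$ non-integer transitions *anchored* if $z_n\in\theta_n+\varepsilon\mathbb Z$ for at least $k$ indices $n\in\{1,\dots,N\}$. We claim that every cube meeting $\mathbf z(\mathcal X)$ contains the output of an anchored signal of $\mathcal X$.

Among the signals of $\mathcal X$ with output in the cube, take one that maximizes the extra sample $z_0$. Let it have $k$ non-integer transitions, and let $A'$ be the set of indices with $z_n\in\theta_n+\varepsilon\mathbb Z$. Suppose $|A'|<k$. By (6), the Jacobian of $(z_n)_{n\in A'\cup\{0\}}$ with respect to these transitions has full row rank. A small displacement of the transitions can therefore increase $z_0$ while fixing $z_n$ for $n\in A'$. The signal stays in $\mathcal X$, and the other coordinates stay strictly between the faces of the cube. This contradicts maximality and proves the claim.

To count anchored signals, fix the numbers $k_n$ of their transitions in the cells, their signs at the start of the cells, and a set $A$ of $k$ indices that lie on the grid. There are at most $4^N\prod_n(1+m_n)$ choices, and each determines a selection. The transition times range over an open set of volume at most one, on which the map to $\mathbf z_A$ has Jacobian $2^k\Delta(S,A)$.

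By the area formula, the integral of this Jacobian equals the integral over $\mathbb R^k$ of the number of preimages. Hence the number of preimages of $\boldsymbol\theta_A+\varepsilon\mathbb Z^k$, averaged over $\boldsymbol\theta$, is

$$\varepsilon^{-k}\int2^k\Delta(S,A)\,dS\le2^Ne^{\Phi+c\Gamma},$$

where we used Lemma 1. Each point lies in at most $2^N$ cubes. So for some $\boldsymbol\theta$, and a larger $c$, the set $\mathbf z(\mathcal X)$ is covered by $e^{\Phi+c\Gamma}$ cubes.

Reveal to the receiver $\mathbf m$ and the index of a cube containing $\mathbf z$. Comparison with a geometric law gives $H(\mathbf m)\le\sum_nE(1+m_n)\log2\le E\Gamma$. Given $\mathbf m$, the index has entropy at most $E\Phi+cE\Gamma$. Given both, each $z_n$ has variance at most $\varepsilon^2/4$, so at most $\frac N2\log\frac54$ nats remain. ∎

For achievability we use only the selected transitions and samples. The injectivity step is a finite version of the sign-change argument of [2, Lemma 1].

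**Lemma 3.** *For a regular source and large $N$, $I(x;\mathbf y)\ge E\Phi-CN$.*

*Proof.* For each $\mathbf m$ fix a selection attaining (5). Let $S$ consist of the first $k_n$ transitions of each cell. Let $\mathcal G$ comprise $\mathbf m$, the initial sign and the times of all other transitions. Since $\mathcal G$ is a function of $x$, and independent noise increases entropy,

$$I(x;\mathbf y)\ge I(x;\mathbf y_A\mid\mathcal G)\ge h(\mathbf z_A\mid\mathcal G)+\frac{Ek}2\log\frac\rho{2\pi e}.\tag{7}$$

Given $\mathcal G$, the map $S\mapsto\mathbf z_A$ is injective. To see this, let $x\ne x'$ share $\mathcal G$. They begin every cell with the same sign. Sort their selected transitions in cell $n$ together as $u_1\le\dots\le u_{2k_n}$. The signals differ only on the intervals $(u_{2l-1},u_{2l})$, and both are constant on each of these. Thus

$$g(t)=\frac{(x(t)-x'(t))\sin\pi t}{\prod_{a\in A}(t-a)}$$

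is supported on at most $k$ disjoint intervals and has constant sign on each. Some polynomial $p$ of degree at most $k-1$ has the same signs, so $\int gp>0$. By partial fractions, $\int gp$ is a linear combination of the differences $z_a-z'_a$, $a\in A$. Hence $\mathbf z_A\ne\mathbf z'_A$.

The change-of-variables formula and Lemma 1 now give

$$h(\mathbf z_A\mid\mathcal G)\ge h(S\mid\mathcal G)-E\mathcal E(D)-cE\Gamma-E\Omega(S).\tag{8}$$

We bound $\Omega(S)$ by including all transitions. By stationarity, the sine terms then have mean $\lambda N\log2$. The pair terms have mean at most $CN$ by (R2). Indeed, time scaling adds at most $\log\Lambda$ for each pair of source points within distance $\Lambda$, and the mean number of such pairs is at most $CN$.

The vector $\mathbf t$ of all transition times has density $f(\mathbf t)=\lambda^Mf_{\lambda N}(\lambda\mathbf t)$. By (R1),

$$h(\mathbf t\mid\mathbf m)=-E\log f-H(\mathbf m)\ge-CN.$$

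Given $\mathbf m$, the unselected times lie in a set of volume at most one, so their entropy is nonpositive. The chain rule gives $h(S\mid\mathcal G)\ge-CN$. Substitution in (8) and (7) completes the proof. ∎

It remains to estimate $E\Phi$. Denote the fluctuation of the count by

$$W(n,s)=\sum_{n<i\le n+s}(m_i-\lambda),\qquad E\,W(n,s)^2=V(\lambda s).$$

A selection can lower its energy by discarding transitions and samples, but each unit decrease of $k$ costs $K/2$. The next lemma limits the gain.

**Lemma 4.** *Let $\ell_s\ge0$ be given for the integers $1\le s\le L$, and suppose $\sigma=\sum_{s\le L}\ell_s/s\le K/4$. Then*

$$\limsup_{N\to\infty}\frac{E\Phi}N\le\frac K2\min(\lambda,1)+2\sigma|\lambda-1|-\frac12\sum_{s\le L}\frac{E\big[W(0,s)^2\,\mathbf 1\{|W(0,s)|\le\ell_s\}\big]}{s^2}.$$

*Proof.* For any selection put $r_i=(m_i-k_i)-(1-\alpha_i)-(\lambda-1)$. Then

$$\sum_i|r_i|\le M+N-2k+|\lambda-1|N,$$

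and $D_{n+s}-D_n=W(n,s)-\sum_{n<i\le n+s}r_i$ for $0\le n\le N-s$.

Apply the inequality $(w-r)^2\ge w^2\mathbf 1\{|w|\le\ell\}-2\ell|r|$ to these terms of (4), for $s\le L$. Each $r_i$ occurs in at most $s$ windows of length $s$. Hence $\mathcal E(D)\ge Z-\sigma\sum_i|r_i|$, where

$$Z=\frac12\sum_{s\le L}\frac1{s^2}\sum_{n=0}^{N-s}W(n,s)^2\,\mathbf 1\{|W(n,s)|\le\ell_s\}$$

does not depend on the selection. Since $k\le\min(M,N)$ and $K/2-2\sigma\ge0$,

$$\Phi\le(K/2-2\sigma)\min(M,N)+\sigma(M+N+|\lambda-1|N)-Z.$$

Take expectations, using stationarity and $E\min(M,N)\le N\min(\lambda,1)$. ∎

For a diffusive source the relevant lags extend to about $\delta^{-2}$. For $L=\delta^{-2}$, and also for $L=(16\delta)^{-2}$, condition (2) gives

$$\Big|\frac12\sum_{s\le L}\frac{V(\lambda s)}{s^2}-F\log\frac1\delta\Big|\le C.\tag{9}$$

Here we replaced $\lambda F$ by $F$, which is allowed because $|\lambda-1|\,|\log\delta|\le\delta|\log\delta|\le C$.

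A selection that pays only for these lags is obtained by matching transitions and samples through a queue.

**Lemma 5.** *For a diffusive source,*

$$\liminf_{N\to\infty}\frac{E\Phi}N\ge\frac K2\min(\lambda,1)+F\log\delta-C.$$

*Proof.* We define arrivals $a_n$ and offered services $v_n$ as follows.

- If $\lambda\le1-1/K$, the transitions arrive and the samples serve: $a_n=m_n$ and $v_n=1$.
- Otherwise the transitions serve, $v_n=m_n$, and samples arrive at rate $\mu=\lambda-\delta\in(0,1]$, with $a_n=\lfloor\mu n\rfloor-\lfloor\mu(n-1)\rfloor$.

In both cases the arrival rate is at least $\min(\lambda,1)-1/K$. Also, the net input $X(n,s)=\sum_{n<i\le n+s}(a_i-v_i)$ is within $1$ of $\pm W(n,s)-\delta s$. The queue length and the unused service are

$$Q_0=0,\qquad Q_n=(Q_{n-1}+a_n-v_n)^+,\qquad u_n=Q_n-Q_{n-1}-a_n+v_n\in[0,v_n].$$

*Queue length.* Let $W^*$ be the maximum of $|W|$ over the subwindows of a window of length $s$. Each subwindow is a disjoint union of at most two dyadic blocks of each length $2^i\le s$. Thus (2) gives

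$$\|W^*\|_6\le C\sum_{2^i\le s}(s/2^i)^{1/6}\,2^{i/2}\le C\sqrt s.\tag{10}$$

Unrolling the recursion gives $Q_n=\max_{0\le j\le n}X(n-j,j)$. If $Q_n>1+\xi$ with $\xi>0$, then $|W(n-j,j)|>\xi+\delta j$ for some $j$. Group the values of $j$ according to $2^i\xi\le\xi+\delta j<2^{i+1}\xi$. By (10) and Markov's inequality,

$$\Pr(Q_n>1+\xi)\le C\sum_{i\ge0}\frac{(2^{i+1}\xi/\delta)^3}{(2^i\xi)^6}\le\frac C{(\delta\xi)^3}.$$

Integrating, and using $\delta\le\Lambda$, we obtain

$$EQ_n^2\le C\delta^{-2}\quad\text{for all }n.\tag{11}$$

*The selection.* Keep the $v_n-u_n$ services used at each step, and keep the first $k=\sum_{n\le N}a_n-Q_N$ arrivals. The two totals agree, and by (11)

$$Ek\ge N\big(\min(\lambda,1)-1/K\big)-o(N).\tag{12}$$

The imbalance is $\pm(Q-G)$, where $G_n=(\sum_{i\le n}a_i-k)^+$ and both sequences are set to zero outside $[0,N]$. On $[0,N]$, the sequence $G$ increases from $0$ to $Q_N$. Hence $\sum_n(G_{n+s}-G_n)^2\le2Q_N^2\min(s,N)$, and

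$$E\mathcal E(G)=O(\delta^{-2}\log N)=o(N).$$

*Energy of the queue.* By (11), the lags $s>\delta^{-2}$ contribute at most $CN$ to $E\mathcal E(Q)$. For $s\le\delta^{-2}$, the terms with $n\notin[0,N-s]$ contribute $o(N)$. For the remaining terms,

$$Q_{n+s}-Q_n=X(n,s)+U(n,s),$$

where

$$U(n,s)=\sum_{n<i\le n+s}u_i=\max_{j\le s}\big(-Q_n-X(n,j)\big)^+.$$

Use the averaged norms $\|\cdot\|_p^p=N^{-1}\sum_{n=0}^{N-s}E|\cdot|^p$. Since $\delta s\le\sqrt s$, (10) gives $\|U\|_6\le C\sqrt s$. For large $N$,

$$\|U\|_1\le\frac sN\,EU(0,N)=\frac sN\,E\big[Q_N-X(0,N)\big]\le2\delta s.$$

Hölder's inequality yields

$$\|U\|_2\le\|U\|_1^{2/5}\|U\|_6^{3/5}\le C\sqrt s\,(\delta^2s)^{1/5}.$$

The drift $\delta s$ obeys the same bound. Therefore

$$\|Q_{n+s}-Q_n\|_2^2\le V(\lambda s)+C\sqrt s+Cs(\delta^2s)^{1/5}.$$

After division by $s^2$, the last two terms have a bounded sum over $s\le\delta^{-2}$. By (9),

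$$E\mathcal E(Q)\le N\big(F\log(1/\delta)+C\big)+o(N).$$

The triangle inequality gives the same bound for $E\mathcal E(Q-G)$. Together with (12), this proves the lemma. ∎

We can now state the results. Table I lists their consequences for the signals of the introduction.

**Table I.** Comparison of sources, for fixed $\lambda\in[1/\Lambda,\Lambda]$ and large $\rho$

| Source | STR | Rate, up to a bounded term | Power factor |
|---|---|---|---|
| Scheme B of [2] | $\lambda=1$ | $\frac12\log\rho$ | positive |
| Same run law, independent runs | $\lambda=1$ | $\frac12\log\rho-\frac16\log\log\rho$ | $0$ |
| RTS | $\lambda<1$ | $\frac\lambda2\log\rho+\log(1-\lambda)$ | $0$ |
| RTS | $\lambda=1$ | $\frac12\log\rho-\log\log\rho$ | $0$ |
| RTS | $\lambda>1$ | $\frac12\log\rho+\log(\lambda-1)$ | of order $(\lambda-1)^2$ |

**Proposition 1.** *For every regular source,*

$$\limsup_{N\to\infty}\frac1N\big|I(x;\mathbf y)-E\Phi\big|\le C,$$

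*where $C$ depends only on $b$ and $\Lambda$, and not on the SNR.*

*Proof.* Combine Lemmas 2 and 3. ∎

**Proposition 2.** *Let the source be regular and diffusive with Fano factor $F$. For all $\rho\ge e^3$ and $\lambda\in[1/\Lambda,\Lambda]$,*

$$\Big|R(\lambda,\rho)-\frac{\min(\lambda,1)}2\log\rho-F\log\max\Big\{|\lambda-1|,\frac1{\log\rho}\Big\}\Big|\le C.$$

*In particular, $R(1,\rho)=\frac12\log\rho-F\log\log\rho+O(1)$. For $1<\lambda\le\Lambda$, the power factor lies between two positive constant multiples of $(\lambda-1)^{2F}$.*

*Proof.* The lower bound follows from Lemmas 3 and 5. For the upper bound, apply Lemmas 2 and 4 with $L=(16\delta)^{-2}$ and $\ell_s=(sL)^{1/4}$. Then

$$\sigma\le4\sqrt L=\frac1{4\delta}\le\frac K4,\qquad2\sigma|\lambda-1|\le\frac12.$$

The truncation at $\ell_s$ lowers $V(\lambda s)$ by at most $E\,W(0,s)^4/\ell_s^2\le Cs^{3/2}L^{-1/2}$. After division by $s^2$, these errors have a bounded sum over $s\le L$. Now use (9). ∎

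The last proposition does not assume (2). It states how good the clock must be at the Nyquist rate.

**Proposition 3.** *Let a regular source be used at $\lambda=1$, and put*

$$\Xi=\sum_{s\ge1}\frac{V(s)}{s^2}\in[0,\infty].$$

*Then $C^{-1}e^{-\Xi}\le\gamma\le Ce^{-\Xi}$, where $C$ depends only on $b$. In particular, the power factor is positive if and only if $\Xi<\infty$.*

*Proof.* Fix $L$ and a common threshold $\ell_s=\ell$. Lemma 4 applies once $\rho$ is large. Use Lemma 2, let $\rho\to\infty$, and then let $\ell,L\to\infty$. Monotone convergence gives the upper bound, including the case $\Xi=\infty$.

For the lower bound assume $\Xi<\infty$. By Kronecker's lemma, $\eta_N=\sum_{n<N}V(n)/n=o(N)$. Averaging $V(N)\le2V(n)+2V(N-n)$ over $0<n<N$ gives $V(N)\le4\eta_N=o(N)$.

Take $k=\min(M,N)$, so that $Ek\ge N-\sqrt{V(N)}$. If $M=0$, use the empty selection. Otherwise keep $\lfloor kM(n)/M\rfloor$ transitions in the first $n$ cells and $\lfloor kn/N\rfloor$ of the first $n$ samples, for every $n$. Then

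$$D_n=\frac kM\beta_n+e_n,\qquad\beta_n=W(0,n)-\frac nNW(0,N),\qquad|e_n|\le1,$$

where $\beta$ and $e$ vanish outside $0<n<N$.

Parseval's identity and the series $\sum_{s\ge1}s^{-2}\sin^2(\pi sf)=\frac{\pi^2}2|f|(1-|f|)$ give

$$\mathcal E(D)=\pi^2\int_{-1/2}^{1/2}|f|(1-|f|)\,|\hat D(f)|^2\,df.$$

Since $4|f|\le|1-e^{2\pi if}|$, the cross term between $\beta$ and $e$ is at most

$$\frac{\pi^2}2\Big(\sum_n(\beta_n-\beta_{n-1})^2\Big)^{1/2}\Big(\sum_ne_n^2\Big)^{1/2}\le c\Gamma.$$

Here we used $\beta_n-\beta_{n-1}=m_n-M/N$. Therefore $\mathcal E(D)\le\mathcal E(\beta)+c\Gamma$.

For pairs of indices inside $[0,N]$, we have $\beta_{n+s}-\beta_n=W(n,s)-\frac sNW(0,N)$. By the triangle inequality, these pairs contribute to $E\mathcal E(\beta)$ at most

$$\Big(\sqrt{N\Xi/2}+\sqrt{V(N)/2}\Big)^2=N\Xi/2+o(N).$$

The other pairs contribute at most $\frac12\sum_{0<n<N}\big(\frac1n+\frac1{N-n}\big)E\beta_n^2$. The bound $E\beta_n^2\le2V(j)+2(j/N)^2V(N)$ holds both for $j=n$ and for $j=N-n$. So this contribution is at most $2\eta_N+2V(N)=o(N)$.

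Thus $E\Phi\ge N(K/2-\Xi/2-C)-o(N)$, and Lemma 3 completes the proof. ∎

## IV. Conclusion and Outlook

One transition per Nyquist interval, on average, is not enough to stay within a constant of the AWGN capacity. A regular source at that rate does so exactly when $\sum_sV(s)/s^2$ converges. A rigid clock is not required, since any growth $V(s)=O(s^\nu)$ with $\nu<1$ is tolerated. Independent runs just fail the condition. For a regular diffusive source, each doubling of the time scale costs $F/2$ bits per interval, up to the scale $\delta^{-2}$. At the Nyquist rate the SNR is thereby reduced by a factor of order $(\log\rho)^{2F}$.

For the RTS, the power factor is zero at every $\lambda\le1$, including the value $0.67$ favored by the spectral bound. It is positive at every $\lambda>1$.

We have not evaluated the bounded terms. Our results therefore leave the numerical capacity bounds unchanged, and they do not decide whether an RTS with a well-chosen $\lambda>1$ competes with the schemes of [2] and [3]. The proofs also use the ideal low-pass response through (6), so filters with a roll-off remain to be studied.

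## Appendix—Determinants and Examples

*Proof of Lemma 1.* Give the points of $S$ charge $e_p=1$ and the points of $A$ charge $e_p=-1$. By (6),

$$\log\Delta=\sum_{t\in S}\log\frac{|\sin\pi t|}\pi+\sum_{\{p,p'\}\subset S\cup A}e_pe_{p'}\log|p-p'|.$$

Write $p=n_p-u_p$, with $n_p=\lceil p\rceil$ and $0\le u_p<1$. At most $1+m_n$ points have $n_p=n$, and their total charge is $q_n=k_n-\alpha_n$.

Call a pair *near* if $|n_p-n_{p'}|\le1$. There are at most $2\Gamma$ near pairs. Those within $A$ contribute zero. Each one within $S$ contributes between $-\log^+(1/|t-t'|)$ and $\log2$.

For $t$ in cell $n$, combine the sine factor with the distances from $t$ to $A\cap\{n-1,n,n+1\}$. The product of these distances lies between $u_t(1-u_t)$ and $2$. Since $\sin\pi u\le4u(1-u)$, the combined factor lies between $|\sin\pi t|/(2\pi)$ and $4/\pi$. The sine factors and near pairs thus contribute between $-c\Gamma-\Omega(S)$ and $c\Gamma$.

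For any other pair, $d=n_p-n_{p'}$ satisfies $|d|\ge2$, and

$$\log|p-p'|=\log|d|-\frac{u_p-u_{p'}}d+O(d^{-2}).$$

The remainders sum to $O(\Gamma)$ by the Cauchy–Schwarz inequality. Put $U_n=\sum_{n_p=n}e_pu_p$, so that $|U_n|\le m_n$. The linear terms sum to $-\sum_{|n-n'|\ge2}U_nq_{n'}/(n-n')$. This is $O(\Gamma)$ by Hilbert's inequality,

$$\Big|\sum_{n\ne n'}\frac{U_nq_{n'}}{n-n'}\Big|\le\pi\|U\|_2\|q\|_2,$$

and by the Cauchy–Schwarz inequality for the terms with $|n-n'|=1$. The main terms sum to $\sum_{i<j}q_iq_j\log(j-i)$.

On the other hand, $\sum_iq_i=0$ implies

$$\sum_n(D_{n+s}-D_n)^2=\sum_{i,j}q_iq_j(s-|i-j|)^+=-2\sum_{i<j}q_iq_j\min(s,j-i).$$

Hence $\mathcal E(D)=-\sum_{i<j}q_iq_j\kappa(j-i)$, where

$$\kappa(d)=\sum_{s\le d}\frac1s+d\sum_{s>d}\frac1{s^2}=\log d+c_0+O(d^{-2}).$$

The terms of order $1/d$ in the two sums cancel. The constant $c_0$ multiplies $\sum_{i<j}q_iq_j=-\frac12\sum_iq_i^2$, and the remainders again sum to $O(\Gamma)$. So the main terms equal $-\mathcal E(D)+O(\Gamma)$. ∎

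*Renewal sources.* Let the runs have mean $1$, variance $F$, a density bounded by $p\ge1$ and a finite seventh moment. Let $t_1<t_2<\cdots$ be the positive points, and put $\tau_j=t_{j+1}-t_j$. The time $t_1$ has density $\Pr(\tau_1>t)\le1$, so its sixth moment is finite.

We have $f_s\le p^{M(s)}$, which gives (R1). Next,

$$\Pr(\tau_1+\dots+\tau_j\le u)\le(pu)^j/j!.$$

So $M(1)$ has all moments, and the expectation in (R2) is at most $\int_0^1(e^{pu}-1)\,du/u$.

For (2), write

$$M(s)-s=(t_{M(s)+1}-s)-t_1-\sum_{j\ge1}(\tau_j-1)\mathbf 1\{t_j\le s\}.$$

By stationarity, $t_{M(s)+1}-s$ has the law of $t_1$. The last sum is a martingale sum with second moment $F\,EM(s)=Fs$. Hence $V(s)=Fs+O(\sqrt s)$.

Rosenthal's inequality [12, Theorem 2.12] bounds the sixth moment of a martingale by a constant times the sum of two terms: the third moment of its conditional variance, and the total sixth moment of its increments. Here this gives $O(EM(s)^3+EM(s))=O(s^3)$, because $\|M(s)\|_3\le\lceil s\rceil\|M(1)\|_3$.

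*Scheme B.* With a uniform random delay, $|M(s)-s|\le2$, so (2) holds with $F=0$. Given the delay, the density of the points is at most one, so $f_s\le1$. Only consecutive points can be at distance less than one, and their distance has a bounded density. This gives (R2).
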